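# Latencies Are Cheaper than Hop Counts: Network Tomography on Trees with Generic Link Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—A tree network can be recovered from a few adaptively chosen distance measurements between its end hosts. Existing guarantees treat hop counts and latencies alike, since both add along paths. We show that they have different probing complexities. Call a tree *generic* if its internal nodes lie at distinct distances from a source host, as they do for almost all link weights. For $p$ hosts and a fixed bound $k$ on the number of children of a node, let $\Lambda=(k-1)p\log_k p$. Hop counts require $(\frac12-o(1))\Lambda$ probes. We recover every generic tree with $\frac5{16}\Lambda+O(p)$ probes in expectation, and prove that $\frac3{10}\Lambda-O(p)$ are necessary in the worst case. On the complete binary tree the constant is exactly $\frac3{10}$. The saving comes from probing unplaced hosts against each other. We also prove upper and lower bounds for each tree shape, whose main terms are within a factor $25/24$ when the balance factor is at most 4.**

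## I. Introduction

Multi-source tomography infers the structure of a network from measurements between pairs of end hosts. Its cost is the number of pairs probed. Krishnamurthy and Singh [1] showed that their algorithm PEARLRECONSTRUCT recovers any tree with $p$ hosts and maximum degree $l$ from $O(pl\log p)$ noiseless probes. They evaluated it on latencies and on hop counts, and their theory makes no distinction between the two. We ask whether it should: *on the same topology, does one kind of measurement need fewer probes than the other?*

Once the distances from a source are known, a probe reveals the depth at which the paths to two hosts separate. With hop counts, many routers share that depth. With generic latencies, the depth identifies the router. A probe between two hosts that have not yet been placed can then move both of them down the tree. We design an algorithm around this effect and bound how much it can save.

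Our results are as follows, with $k=l-1$ fixed and $\Lambda=(k-1)p\log_kp$.

1) TREEMERGE recovers every generic tree with at most $\frac5{16}\Lambda+O(p)$ expected probes, knowing neither its shape nor its weights. No algorithm improves the constant beyond $\frac3{10}$, while for hop counts the constant is $\frac12$. At every degree, generic weights therefore reduce the worst-case cost by between 37.5% and 40%.
2) On the complete binary tree with generic weights, the optimal cost is $\frac3{10}p\log_2p\pm O(p)$.
3) We give explicit upper and lower bounds for every shape. Up to $O(p)$, they agree within a factor $3/2$ always, and within $25/24$ if the balance factor is at most 4. The lower bound holds even for algorithms that lack only the assignment of hosts to leaves.

All measurements are exact, and we report no experiments. Section II reviews earlier work and Section III sets up the problem. Section IV contains the algorithms, Section V the lower bounds, and Section VI the remaining questions. One inequality is proved in the Appendix.

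## II. Related Work

Inserting hosts one at a time into a partial tree is the approach of Pearl and Tarsi [2], Hein [3], Ni et al. [4] and PEARLRECONSTRUCT [1]. Gardiner et al. [5] show that Hein's algorithm uses $O(lp\log_lp)$ probes, and fewer on unbalanced trees. Devroye, Lugosi and Zwiernik [6] obtain $19\,lp\log_lp$ expected probes by random splitting. These guarantees cover unit weights, so by Proposition 2 none of them can fall below $(\frac12-o(1))\Lambda$ in the worst case. Abboud, Krauthgamer and Trabelsi [7] recover ultrametrics with distinct node labels by random pivoting. We know of no earlier result showing that distinct labels lower the complexity of a given topology.

King, Zhang and Zhou [8] proved a deterministic lower bound of order $\Lambda$. Bastide and Groenland [9] extended it to randomized algorithms, obtaining $\frac1{20}kp\log_kp$. Their hard tree has unit weights. We borrow their idea of charging each probe to the single comparison at which it fails.

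Dividing hosts among the children of a node resembles clustering with same-cluster queries. Trying the largest cluster first [10] and merging solved groups [11] are known strategies there. Recoloring a component of the query graph is also a standard argument, used for example in the majority problem [12]. Our setting differs in that a successful comparison names the cluster and can be reused at the next level. The inequality in the Appendix is a form of one due to Bristiel and Caputo [13].

## III. Background and Problem Formulation

Let $\mathcal T$ be a tree with positive edge weights whose internal nodes have degree between 3 and $l=k+1$. Its leaves are a source $x_0$ and a set $\mathcal X$ of $p\ge2$ hosts. A *probe* returns the distance $d(x,y)$ between two leaves. Constants in $O(\cdot)$ depend only on $l$.

Root $\mathcal T$ at $x_0$ and let $\operatorname{dep}(v)=d(x_0,v)$. Write $S_v$ for the set of hosts below $v$, and $n_v=|S_v|$. Our algorithms first probe $x_0$ against every host. After that, probing $x,y$ gives the *value*

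$$g(x,y)=\tfrac12\big(d(x_0,x)+d(x_0,y)-d(x,y)\big),$$

which is the depth of their lowest common ancestor (lca).

**Definition 1.** *$\mathcal T$ is **generic** if its internal nodes have distinct depths.*

For a given shape, this excludes only finitely many hyperplanes of edge weights.

A *sibling pair* $(A,B)$ consists of the host sets below two children of one node. For such a pair we write

$$a=|A|\ \ge\ b=|B|,\qquad n=a+b,\qquad \beta=b/n,\qquad t=\beta(1-\beta).$$

Every probe within $\mathcal X$ joins the two sides of exactly one sibling pair. Following [1], the *balance factor* is the largest ratio $a/b$. Our bounds are sums over sibling pairs:

$$W=\sum b,\qquad \Phi^+=\sum n\max\Big\{\frac{5t}4,\frac{3t}{2+2t}\Big\},\qquad \Phi^-=\sum n\min\Big\{\beta,\frac{5t}4,\frac{3t}{2+2t}\Big\}.$$

Each term of $\Phi^-$ lies between $3b/5$ and $b$.

**Problem 1.** *Recover $\mathcal T$ and its weights with the fewest expected probes, given that $\mathcal T$ is generic. Compare this with the cost for unit weights.*

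The following lemma absorbs our error terms.

**Lemma 1.** *The sum of $b^{2/3}$ over all sibling pairs is $O(p)$.*

*Proof:* At each node mark one largest child, and call the others light. In each sibling pair we may take $B$ to be light, and a light child lies in fewer than $k$ pairs. A light child has at most half the hosts of its parent. Hence the light children with size in $[2^j,2^{j+1})$ are disjoint, and there are at most $p/2^j$ of them. The sum is at most $kp\sum_{j\ge0}2^{2(j+1)/3-j}=O(p)$. ∎

## IV. Algorithms

### A. Arbitrary Weights

As a baseline, we record what insertion achieves.

**Proposition 1.** *Every tree can be recovered with $W+O(p)$ expected probes.*

*Proof:* Insert the hosts in random order. Probe a new host $x$ against the leaf reached by always descending into the child with the most inserted hosts. The value shows where $x$ leaves this path. If that point is inside an edge, attach $x$ there. If it is a node, repeat from the node's most populous untried child, or attach $x$ to the node if no child is left.

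Fix a sibling pair. A host of $A$ is probed against $B$ at most once during its insertion, and only if $B$ currently has at least as many inserted hosts as $A$. The same holds with $A$ and $B$ exchanged. Consider the walk that steps up when a host of $A$ is inserted and down for $B$. Only steps toward zero and steps from zero incur a probe. Exactly $b$ steps go toward zero.

Suppose the walk returns to zero at least $m$ times. Record the signs of its first $m$ excursions, reflect them to be negative, and delete the first step of each. This map is injective, because the shortened excursions end at the first visits to $1,\dots,m$. The probability of at least $m$ returns is therefore at most

$$2^m\binom{n-m}{a}\Big/\binom na=\prod_{i<m}\frac{2(b-i)}{n-i}\le e^{-m(m-1)/(4b)}.$$

The pair costs $b+O(\sqrt b)$ in expectation, and Lemma 1 finishes the proof. ∎

For the complete $k$-ary tree, $W=\Lambda/2$.

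### B. Generic Weights

TREEMERGE works from the top down. At a node $v$, the *verdict* on a probed pair in $S_v$ is "apart" if its lca is $v$. Otherwise the verdict names the child containing both hosts. We first describe the algorithm in terms of verdicts, and then show how to compute them.

A *group* $(G,F)$ is a set $G$ of hosts known to lie in distinct children of $v$, together with a set $F$ of *excluded* children known to contain none of them. Groups are merged only when their excluded sets are equal. Two hosts found in the same child are handed down as a pair, so that their probe is used again.

**Algorithm 1** TREEMERGE$(S,M)$

```
if |S| = 1, return
extend the matching M to miss at most one host of S; probe the new pairs
make each host x a group ({x}, ∅)
for each pair of M, MERGE its two groups, reusing its probe
while two groups have the same excluded set, MERGE them
LOCATE each host that is still in a group
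for each child c, call TREEMERGE(S_c, pairs handed to c)
```

**Algorithm 2** MERGE$((G,F),(G',F))$

```
for x in G, in random order
    probe x against G', in a fresh random order, until a verdict names a child
    if the verdict on {x,y} names c
        remove x from G and y from G', and assign both to c
        hand the pair {x,y} to c, and add c to F
replace the two groups by (G ∪ G', F), or by nothing if G ∪ G' is empty
```

The result of a merge is a group. All surviving cross pairs were found apart, and when $c$ is added to $F$, each side has lost its only host in $c$.

We rename the hosts by a uniformly random permutation and call TREEMERGE$(\mathcal X,\emptyset)$. Unspecified choices follow fixed rules that use only the host names, the matching and the groups. Permuting the names below $v$ changes no verdict at a proper ancestor of $v$. This gives the following property.

**(U)** Given the input $(S_v,M)$ of the call at $v$, the names in $S_v$ are assigned uniformly at random to the leaves below $v$.

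**Computing verdicts.** Call the probes of matchings and merges *main*. Verdicts are computed with *auxiliary* probes, whose answers are cached. For each value returned by a main probe, keep as its *witness* one host of the first pair that returned it. By genericity, the witness lies below the lca of every pair with that value.

Fix an independent random order of the hosts. The *pivot* $u_v$ is the first host of $S_v$ in this order. After extending $M$, compute $\operatorname{dep}(v)$ as the minimum of:

- the values of the pairs of $M$;
- $g(z,u_v)$ for the witnesses $z$ of these values;
- $g(z,u_v)$ for the unmatched host $z$, if there is one.

All these numbers are at least $\operatorname{dep}(v)$. To see that one attains it, take a host $x$ outside the pivot's child. Either $x$ is unmatched, or its pair is apart, or the witness of its pair lies in the same child as $x$.

A main probe is now apart if its value is $\operatorname{dep}(v)$. Otherwise its verdict is found by locating its witness.

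**Algorithm 3** LOCATE$(z)$ at node $v$

```
if g(z, u_v) > dep(v), return the child containing u_v
for each other child found so far, with its stored host y
    if g(z, y) > dep(v), return that child
return a new child, with stored host z
```

**Theorem 1.** TREEMERGE *always recovers a generic tree. Its expected number of probes is at most*

$$\Phi^++O(p)\ \le\ \tfrac5{16}\Lambda+O(p).$$

We bound the two kinds of probes separately.

**Lemma 2.** *For each sibling pair, the expected number of main probes joining $A$ to $B$ is at most $n\max\{5t/4,\,3t/(2+2t)\}+O(\sqrt b)$.*

*Proof:* A main probe is handed down until it reaches its lca. It therefore suffices to count the apart verdicts between $A$ and $B$ at their parent $v$.

Call a group *live* if it excludes neither $A$ nor $B$. Live groups merge only with live groups. A merge of other groups contributes nothing, since both sides lack $A$ or both lack $B$. The *rank* of a live group is its number of hosts in $A\cup B$, which is 0, 1 or 2. There are three kinds of merge between live groups.

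- If one rank is 0, nothing is contributed, and the result is live with the other rank.
- If both ranks are 1, the two hosts are compared. If they are apart, the contribution is 1 and the result is live with rank 2. Otherwise the contribution is 0 and no live group results.
- If the ranks are 1 and 2, or 2 and 2, a match in $A$ or $B$ must occur, so no live group results. Because of the random orders, the first comparison within $A\cup B$ is apart with probability $1/2$. Every later comparison within $A\cup B$ in this merge is a match.

Let $s_{11},s_{12},s_{22}$ be the expected numbers of merges with the indicated unordered ranks. Let $P$ be the expected number of rank $(1,1)$ merges in which the two hosts are apart. The expected cost is $P+(s_{12}+s_{22})/2$. Counting groups of rank 1 and rank 2 gives

$$2s_{11}+s_{12}\le n,\qquad s_{12}+2s_{22}\le P.\tag{1}$$

To bound $P$, condition on the names at all leaves outside $A\cup B$. Call a host of $A\cup B$ *lone* while it belongs to a live group of rank 1. A lone host has not been compared with another host of $A\cup B$ at $v$, so no verdict used so far depends on its side. Reveal each host's side when it stops being lone, and reveal the rest at the end. By (U), the revealed sequence is a uniformly random arrangement of $a$ letters $A$ and $b$ letters $B$.

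Let $\beta_m$ be the fraction of $B$'s among its last $m$ letters. Then $\mathbb E\beta_m=\beta$ and $\operatorname{Var}\beta_m\le\beta/m$. A rank $(1,1)$ merge made when $m$ lone hosts remain is apart with conditional probability

$$2\beta_m(1-\beta_m)\frac m{m-1}\le 2t+2|\beta_m-\beta|+\frac{2\beta_m}{m-1}.$$

Each $m$ occurs for at most one such merge. Hence

$$P\le2ts_{11}+\sum_{m=2}^n\Big(2\sqrt{\beta/m}+\frac{2\beta}{m-1}\Big)\le t(n-s_{12})+O(\sqrt b).\tag{2}$$

By (1) and (2), the expected cost is at most

$$\frac54P+\frac14s_{12}\le\frac54tn+\frac{1-5t}4s_{12}+O(\sqrt b).$$

This proves the lemma if $t\ge1/5$. Otherwise, $s_{12}\le P$ and (2) give $s_{12}\le tn/(1+t)+O(\sqrt b)$. Substituting yields $3tn/(2+2t)+O(\sqrt b)$. ∎

**Lemma 3.** *The expected number of auxiliary probes is $O(p)$.*

*Proof:* When merging stops at a node, at most $2^k$ groups remain, each with at most $k$ hosts. These hosts and the unmatched host cost $O(1)$ probes per node.

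It remains to count probes of witnesses. Say that an internal node $w$ is *visible* at $v$ if a main probe used at $v$ has lca $w$. Since probes are handed down, the nodes where $w$ is visible form a path ending at $w$. The witness for $w$ is used only on this path.

For a proper ancestor $v$ of $w$, let $v'$ be its child toward $w$. If $u_v\in S_{v'}$, the pivot probe alone locates the witness, and that probe is reused at $v'$ because $u_{v'}=u_v$. So the witness costs one probe, plus at most $k$ for each proper ancestor $v$ such that $w$ is visible at $v$ and $u_v\notin S_{v'}$.

The main probes do not depend on the pivots, so these two events are independent. The second has probability $1-n_{v'}/n_v$. The first implies that some pair handed to $v'$ has lca $w$.

Let $W_w$ be the sum of $b$ over the sibling pairs at $w$. At most $n_wW_w$ pairs of hosts have lca $w$. At most $n_{v'}/2$ pairs are handed to $v'$, and each is uniform by (U). The first event therefore has probability at most

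$$\min\{1,\,2n_wW_w/n_{v'}\}\le\sqrt{2n_wW_w/n_{v'}}.$$

Using $1-s\le2(1-\sqrt s)$, the expected number of ancestors where both events occur is at most

$$2\sqrt{2n_wW_w}\sum_v\big(n_{v'}^{-1/2}-n_v^{-1/2}\big)\le2\sqrt{2W_w},$$

since the sum telescopes. Finally, $\sum_w\sqrt{W_w}\le\sum\sqrt b=O(p)$ by Lemma 1. ∎

*Proof of Theorem 1:* All verdicts and depths are computed correctly, and the depths determine the edge weights. Lemmas 1–3 give the bound $\Phi^++O(p)$.

Let $H$ denote entropy in bits, and put $z=1-4t$. In the series

$$1-H(\beta)=\sum_{m\ge1}\frac{z^m}{2m(2m-1)\ln2},$$

the coefficients sum to 1 and the first is below $3/4$. Thus $1-H(\beta)\le\frac34z+\frac14z^2$, that is, $H(\beta)\ge t(5-4t)$. For $t\le1/4$ we have $5-4t\ge4$ and $(1+t)(5-4t)\ge5$. It follows that each term of $\Phi^+$ is at most $\frac5{16}nH(\beta)$.

Let $q_v$ be the vector of proportions of $S_v$ in the children of $v$, padded with zeros to length $k$. Lemma 4 in the Appendix gives

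$$\Phi^+\le\frac5{16}\cdot\frac{k-1}{\log_2k}\sum_vn_vH(q_v).$$

By the chain rule for entropy, the last sum is $p\log_2p$. ∎

### C. The Complete Binary Tree

At an even split, it is cheaper to merge a group of two with a single host than with another group of two. Single hosts may be scarce, because most hosts arrive from the parent already paired. On the complete binary tree, the supply of single hosts can be made to match the demand at every level.

**Theorem 2.** *A complete binary tree with unknown generic weights can be recovered with $\frac3{10}p\log_2p+O(p)$ expected probes.*

*Proof:* Modify the call at a node with $n$ hosts as follows.

1. Discard pairs or add new ones until $M$ has exactly $\lceil2n/5\rceil$ pairs. Call the unmatched hosts *spares*.
2. Merge the pairs of $M$ as before.
3. While both are available, merge a pair found apart with an unused spare. This hands one pair to a child. Assign the remaining host to the other child without a probe.
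4. Locate all hosts left over.

Property (U) still holds. More than half of the hosts are matched, so a matched host lies outside the pivot's child. The depth of the node can therefore be computed without probing the spares.

There are $n/5+O(1)$ spares. Up to $O(1)$, the expected number of apart pairs in $M$ is $n/5$, the expected number of pairs of $M$ inside a given child is $n/10$, and the expected number of spares in that child is $n/10$. Each count changes by $O(1)$ when two names are exchanged. By Azuma's inequality for random permutations, each has mean absolute deviation $O(\sqrt n)$.

It follows that step 4 handles $O(\sqrt n)$ hosts in expectation. A child receives at most its own pairs of $M$ plus one pair for each of its spares. This total has mean $n/5+O(1)$, and the child keeps $\lceil n/5\rceil$ pairs. So it discards $O(\sqrt n)$ pairs in expectation. The expected number of apart verdicts is at most

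$$\frac n5+\frac12\cdot\frac n5+O(1)=\frac{3n}{10}+O(1).$$

Witnesses cost $O(1)$ probes for each distinct value used at the node. At most $2\sqrt n$ of its descendants have $\sqrt n$ or more hosts. A pair handed down is uniform in its child, so its lca has fewer than $\sqrt n$ hosts with probability $O(n^{-1/2})$. The expected number of distinct values is thus $O(\sqrt n)$.

Every main probe is eventually found apart or discarded. The total cost is at most $p+\sum_v\big(\frac3{10}n_v+O(\sqrt{n_v})\big)$, which gives the claim. ∎

## V. Lower Bounds

In this section the algorithm is given the weighted tree and the source. It lacks only the assignment of names to the other leaves, which is uniformly random. It may err with probability $\delta\le1/2$, and we assume that it never repeats a probe.

We also let it finish by probing across each sibling pair of its output, if it has not already done so. This adds $O(p)$ probes. By induction up the tree, we then have:

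**(C)** If the output is correct, the probes within $A\cup B$ form a connected graph on $A\cup B$, for every sibling pair.

### A. Generic Weights

**Theorem 3.** *Let $\mathcal T$ be any tree, generic or not, whose hosts are equidistant from $x_0$. Every algorithm makes at least $(1-2\delta)\Phi^--O(p)$ probes in expectation.*

**Remark** Some condition on the distances to $x_0$ is needed, or those distances alone could identify the hosts in a known tree. Any shape and any internal weights meet ours after the leaf edges are lengthened. The bound persists if each host adds its own known length to its leaf edge, independently of its position, since the algorithm can subtract it. In particular, it also holds for some absolutely continuous distributions of edge weights.

*Proof:* Fix a sibling pair, and let $N$ be the number of probes joining $A$ to $B$. Put

$$\varphi=\min\Big\{\beta,\frac{5t}4,\frac{3t}{2+2t}\Big\}\le\frac3{10},\qquad\tau=\min\Big\{\frac14,\frac12-\varphi\Big\}.$$

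*A two-color game.* There are $n$ items with hidden colors $A$ or $B$. A test of two items returns "apart" at cost 1 if their colors differ. Otherwise it returns their common color at cost 0.

A player can simulate the algorithm, with the hosts of $A\cup B$ as items. The player places the other hosts at random, which determines every probe not contained in $A\cup B$. A probe within $A\cup B$ becomes a test. If the items are apart, their distance is determined. Otherwise the player gives each of them a random unused leaf of its color, unless it already has one, and reports the distance. The player stops if the simulation becomes inconsistent.

For a uniformly random coloring with exactly $b$ items of color $B$, the simulation is faithful and costs $N$. We first analyze the player under independent colors with $\mathbb P(B)=\beta$.

*A potential.* Given the history, the components of the test graph are colored independently. Give weight $\varphi$ to an isolated item. Give weight $\tau$ to a *split pair*, meaning a component of two items found apart. All other components have weight 0. Let $\Psi$ be the total weight, initially $n\varphi$.

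For the next test, let $C$ be its cost, $D$ the decrease in $\Psi$, and $\rho=\mathbb P(C=1)$, all conditional on the history. We claim that $\mathbb ED\le\rho$.

- *Two isolated items.* Here $\rho=2t$ and $\mathbb ED=2\varphi-2t\tau$, so we need $\varphi\le t(1+\tau)$. For $\tau=1/4$ this reads $\varphi\le5t/4$. For $\tau=1/2-\varphi$ it reads $\varphi\le3t/(2+2t)$.
- *A split pair and another component.* The two colorings of the pair are equally likely, so $\rho=1/2$. Also $D\le\tau+\max\{\tau,\varphi\}\le1/2$.
- *An isolated item and a component of weight 0.* Here $\rho\ge\beta\ge\varphi=D$.
- *Any other test.* Here $D=0$.

*Conditioning on the color counts.* If $C=1$, then $|D-C|\le5/4$. If $C=0$, then $D^2\le\rho$ in each case; in the first, $4\varphi^2\le4\cdot\frac3{10}\cdot\frac{5t}4\le2t$. Hence $\mathbb E(D-C)^2\le3\rho$.

Let $\lambda=1/(8\sqrt b)$ and $Y=D-(1+8\lambda)C$. Then $\mathbb EY\le-8\lambda\rho$ and $\mathbb EY^2\le8\rho$. Since $e^y\le1+y+y^2$ for $y\le1$, we get $\mathbb Ee^{\lambda Y}\le1$. Iterating over the at most $\binom n2$ tests gives

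$$\mathbb E\exp\Big(\lambda\big[n\varphi-\Psi_{\rm end}-(1+8\lambda)N\big]\Big)\le1.$$

Let $\mathcal E$ be the event that exactly $b$ items have color $B$. The number of such items has mean and mode $b$ and variance at most $b$. By Chebyshev's inequality, $\mathbb P(\mathcal E)\ge1/(7\sqrt b)$. Jensen's inequality now gives

$$(1+b^{-1/2})\,\mathbb E[N\mid\mathcal E]\ \ge\ n\varphi-\mathbb E[\Psi_{\rm end}\mid\mathcal E]-8\sqrt b\,\ln(7\sqrt b).$$

If the output is correct, (C) gives $\Psi_{\rm end}\le1/4$. On $\mathcal E$ there are never more than $b$ split pairs, so always $\Psi_{\rm end}\le n\varphi+b/4\le2n\varphi$. Using $n\varphi\le b$, we obtain

$$\mathbb E[N\mid\mathcal E]\ge(1-2\delta)n\varphi-O(b^{2/3}).$$

Summing over sibling pairs and applying Lemma 1 proves the theorem. ∎

### B. Hop Counts

For comparison, we check that with unit weights on the complete tree, Proposition 1 cannot be improved.

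**Proposition 2.** *On the complete $k$-ary tree with unit weights and $p=k^h$ hosts, every algorithm makes at least $(1-\delta)\Lambda/2-O(p\sqrt h)$ probes in expectation.*

*Proof:* Identify the leaves with words in $[k]^h$. A probe compares two words letter by letter and reports only the position of the first mismatch. Give the hosts independent uniform words, and stop the algorithm if its answers become inconsistent. The words are distinct with probability $p!/p^p\ge e^{-p}$, and in that case they form a uniform assignment.

Fix two letters $i\ne j$, and condition on all occurrences of the other letters. The remaining letters are independent fair bits. For each position, form a graph on the hosts that have $i$ or $j$ there, with an edge for each comparison made at that position. Call a comparison a *toss* if it joins two components. Exchanging $i$ and $j$ at that position throughout one component preserves the history. Each toss is therefore a mismatch with probability $1/2$, independently of the past.

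Let $\mathcal E$ be the event that the words are distinct and the output is correct, so $\mathbb P(\mathcal E)\ge e^{-p}/2$. By (C), on $\mathcal E$ the number of tosses is at least

$$L=\sum_v(2n_v/k-1)\ge2ph/k-p,$$

where $v$ ranges over internal nodes. Let $Z$ count the mismatches among the first $L$ tosses, padded with fair coins if necessary. Then $\mathbb Ee^{\lambda(L/2-Z)}\le e^{\lambda^2L/8}$. With $\lambda=h^{-1/2}$, Jensen's inequality gives

$$\mathbb E[Z\mid\mathcal E]\ge\frac L2-\frac{\lambda L}8-\frac{p+1}\lambda\ge\frac{ph}k-O(p\sqrt h).$$

A probe has at most one mismatch. Summing over the $\binom k2$ pairs of letters and multiplying by the success probability proves the claim. ∎

### C. Consequences

**Corollary 1.** *For algorithms that never err, the following hold up to $O(p)$ probes.*

1. *The optimal worst-case expected cost over generic trees lies between $\frac3{10}\Lambda$ and $\frac5{16}\Lambda$.*
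2. *Over generic complete binary trees, it equals $\frac3{10}p\log_2p$.*
3. *On every generic tree with equidistant hosts and random names,* TREEMERGE *is within a factor $3/2$ of the best algorithm designed for that tree. The factor is $25/24$ if the balance factor is at most 4.*

*Proof:* For (1), divide the hosts recursively into $k$ parts as evenly as possible. Each node in the first $\lfloor\log_kp\rfloor$ levels contributes at least $\binom k2(n_v/k-1)$ to $W$. Hence $\Phi^-\ge\frac35W\ge\frac3{10}\Lambda-O(p)$. Choose generic weights with equidistant hosts, and apply Theorems 1 and 3. Part (2) follows in the same way from Theorems 2 and 3.

For (3), compare $\Phi^+$ and $\Phi^-$ term by term. The ratio of $5t/4$ to $3t/(2+2t)$ is $5(1+t)/6\in[\frac56,\frac{25}{24}]$, and both quantities are at most $3\beta/2$. This gives the factor $3/2$. If $a\le4b$, then $5t/4\le\beta$ and $t\ge4/25$. The ratio then lies in $[\frac{29}{30},\frac{25}{24}]$, which gives the factor $25/24$. ∎

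## VI. Conclusion

The probing complexity of a tree depends on its link weights as well as its shape. Generic weights let a measurement identify a router, and probing unplaced hosts against each other turns this into a saving of 37.5% to 40%. An algorithm whose probes depend only on the topology, such as noiseless PEARLRECONSTRUCT, cannot obtain this saving, because it pays the hop-count cost for every choice of weights.

Two questions remain. We have not determined where the worst-case constant lies in $[\frac3{10},\frac5{16}]$. Also, TREEMERGE tests depths for equality across different branches. Under additive noise it would have to resolve gaps between depths, which can be much smaller than the shortest edge. We do not know how much of the saving survives at limited precision.

## References

[1] A. Krishnamurthy and A. Singh, "Robust multi-source network tomography using selective probes," *IEEE INFOCOM*, 2012.

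[2] J. Pearl and M. Tarsi, "Structuring causal trees," *Journal of Complexity*, 1986.

[3] J. Hein, "An optimal algorithm to reconstruct trees from additive distance data," *Bulletin of Mathematical Biology*, 1989.

[4] J. Ni, H. Xie, S. Tatikonda, and Y. R. Yang, "Efficient and dynamic routing topology inference from end-to-end measurements," *IEEE/ACM Transactions on Networking*, 2010.

[5] J. Gardiner, L. L. H. Andrew, J. Gan, J. Honorio, and S. W. Umboh, "Optimal bounds on a tree inference algorithm," arXiv:2412.03138.

[6] L. Devroye, G. Lugosi, and P. Zwiernik, "Learning latent tree models with small query complexity," arXiv:2408.15624.

[7] A. Abboud, R. Krauthgamer, and O. Trabelsi, "Cut-equivalent trees are optimal for min-cut queries," *FOCS*, 2020.

[8] V. King, L. Zhang, and Y. Zhou, "On the complexity of distance-based evolutionary tree reconstruction," *SODA*, 2003.

[9] P. Bastide and C. Groenland, "Tight distance query reconstruction for trees and graphs without long induced cycles," arXiv:2306.05979.

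[10] Q. Lutz, É. de Panafieu, A. Scott, and M. Stein, "Active clustering for labeling training data," *NeurIPS*, 2021.

[11] W. E. Devanny, M. T. Goodrich, and K. Jetviroj, "Parallel equivalence class sorting: Algorithms, lower bounds, and distribution-based analysis," *SPAA*, 2016.

[12] L. Alonso, E. M. Reingold, and R. Schott, "The average-case complexity of determining the majority," *SIAM Journal on Computing*, 1997.

[13] A. Bristiel and P. Caputo, "Entropy inequalities for random walks and permutations," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2024.

## Appendix

We include a proof of the entropy inequality used in Theorem 1; see [13].

**Lemma 4.** *For every probability vector $q=(q_1,\dots,q_k)$ with $k\ge2$,*

$$J(q):=\sum_{i<j}(q_i+q_j)\,H\Big(\frac{q_i}{q_i+q_j}\Big)\le\frac{k-1}{\log_2k}H(q),$$

*where terms of zero weight are omitted.*

*Proof:* Equality holds for $k=2$. For $k\ge3$, let $q^{(m)}$ be $q$ with coordinate $m$ deleted and the rest renormalized. Then

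$$\sum_m(1-q_m)J(q^{(m)})=(k-2)J(q),$$

$$\sum_m(1-q_m)H(q^{(m)})=(k-1)H(q)+\sum_m(1-q_m)\log_2(1-q_m).$$

By induction, it suffices to bound the second expression by $(k-1)H(q)\ln(k-1)/\ln k$. This is equivalent to $\sum_mf(q_m)\ge0$, where

$$f(x)=cx\ln x-(1-x)\ln(1-x),\qquad c=\frac{(k-1)\ln\frac k{k-1}}{\ln k}\in(0,1).$$

The function $f$ is convex up to $c/(1+c)$ and strictly concave beyond it. At a minimizer of $\sum_mf(q_m)$, at most one coordinate exceeds $c/(1+c)$, since two could be moved apart to lower the sum. The others may be made equal by convexity. So it suffices to show that

$$V(x)=f(x)+(k-1)f\Big(\frac{1-x}{k-1}\Big)\ge0\quad\text{on }[0,1].$$

We have $V(1/k)=V'(1/k)=V(1)=0$. Moreover,

$$xV''(x)=c-\frac{(1-c)x}{1-x}-\frac x{k-2+x}$$

decreases strictly from $c$ to $-\infty$. Thus $V$ is convex on some interval $[0,x^*]$ and strictly concave on $[x^*,1]$. If $x^*\le1/k$ we would have $V(1)<0$, so $x^*>1/k$. Convexity now gives $V\ge0$ on $[0,x^*]$, and concavity gives $V\ge0$ on $[x^*,1]$. ∎
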